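# On When Demand Censoring Is Asymptotically Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker faces i.i.d. demands from an unknown distribution, and her decisions determine what she observes. We ask when her minimax regret matches that under full observation, *including the leading constant*. We study every problem with finitely many decisions and demand outcomes, noiseless observations, and no two decisions with identical costs. The relevant condition is *local information*: whenever a decision that could be uniquely optimal is in fact suboptimal, its observations reveal its cost difference with some better decision.

Under this condition, any full-observation policy can be run on synthetic demands built from the censored data. The two minimax regrets over $T$ periods, of order $\sqrt T$ in nontrivial problems, then differ by $O(T^{13/27}\log T)$. Over distributions whose optimum is separated by a margin $\gamma$, the long-run minimax regrets have the same leading constant, defined as an upper limit as $\gamma\to0$. When the condition fails, the censored constant is infinite. The ratio of the constants is therefore either one or infinity.

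Lost sales indicators supply local information in integer multiproduct newsvendor problems with totally unimodular constraints, and in a delivery scheduling problem with carryover. For multiproduct newsvendor problems with continuous quantities and a compact convex feasible set, sales alone give the same $\sqrt T$ equivalence.

*Key words:* demand censoring; inventory management; minimax regret; partial monitoring; nonparametric

## 1. Introduction

A firm that runs out of stock learns only that demand was at least its inventory. It can learn more by recording some of the sales it loses, and it must decide how much to record.

Besbes and Muharremoglu (2013), henceforth BM, studied this question for a single product. With integer demand and a well-separated optimum, they found that minimax regret is bounded when demand is observed and logarithmic when only sales are observed. It is bounded again when the firm also records whether any sale was lost. With continuous demand and strongly convex cost, they found logarithmic regret with or without censoring. They attributed this pattern to the availability of local information about directions of cost improvement.

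Two questions follow. The first is whether this explanation holds beyond one product. The second is how much the equality of growth rates conceals. Two regrets can both be bounded while one is many times the other, and a firm deciding whether to record all lost sales needs to know that factor.

We address both questions. For finite problems, local information is exactly the condition for bounded regret on separated classes, and whenever it holds the asymptotic factor is one. We obtain this without computing either minimax regret, by converting an arbitrary policy for one informational setting into a policy for the other.

### 1.1. Summary of Main Results

Throughout, demands are i.i.d. across periods and may be arbitrarily dependent within a period. No stock passes between periods, policies may use the horizon and the margin $\gamma$, and constants depend on the problem.

For a multiproduct newsvendor with continuous quantities and a compact convex feasible set, the ratio of the sales-only minimax regret to the uncensored one tends to one (Theorem 1). The worst case is taken over all demand distributions.

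For finite problems with noiseless observations and distinct cost functions, we obtain a characterization.

- Without local information, regret on $\gamma$-separated distributions is at least of order $\gamma^{-1}\log(1+\gamma^2T)$ for small $\gamma$ (Theorem 2). Under full observation it is $O(1/\gamma)$.
- With local information, every full-observation policy can be simulated at an additional regret of $O(T^{13/27}\log T)$ (Theorem 3). The simulated policy effectively faces a distribution with almost the same cost gaps as the true one.
- Local information, the simulation property, equality of the long-run constants, and finiteness of the censored constant are all equivalent (Theorem 4).

Corollary 1 applies the characterization to two families of inventory systems.

### 1.2. Connection to Inventory Learning and General Sequential Decision Problems

Huh and Rusmevichientong (2009) and Lugosi et al. (2024) show that censored policies can attain uncensored regret rates, up to constant or logarithmic factors. Agarwal et al. (2010) study rates for censored allocation across locations. Besbes et al. (2022) examine censoring in a parametric Bayesian model. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) analyze one ordering decision based on a given censored data set, the latter exactly. At the level of constants, a classical precedent is the asymptotic efficiency of averaged stochastic gradients (Polyak and Juditsky 1992), which concerns a fixed, smooth, strongly convex problem.

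Our finite model is stochastic partial monitoring. The geometry of neighboring decisions comes from the classification of regret rates in that literature (Bartók et al. 2014, Lattimore and Szepesvári 2019). Its *local observability* condition allows observations from different decisions to be combined. That condition is weaker than ours, and it holds for the newsvendor with or without the indicator. Komiyama et al. (2015) determine coefficients of logarithmic regret, and Slivkins et al. (2025) use a related self-identifiability condition to characterize the success of greedy learning. To our knowledge, neither the simulation theorem nor the general equality of minimax constants has appeared before.

Our lower bound adapts the change of measure of Lai and Robbins (1985) and BM. Comparing experiments by simulation, after localizing with a pilot sample, is an idea from Le Cam's theory (Le Cam 1986, Nussbaum 1996). Drawing missing data from a fitted model is standard imputation (Rubin 1987). The difficulty here is that the simulated policy keeps changing what is observed, while its input must still look like an i.i.d. sample.

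## 2. Problem Formulation

In period $t$, the decision maker selects $a_t\in\mathcal A$ and incurs the cost $\ell_{a_t}(D_t)$. The demands $D_t\in\Omega$ are i.i.d. with unknown distribution $p$. We write $p\cdot f$ for the expectation of $f$, and define the *gap* of a decision as
$$\Delta_a(p)=p\cdot\ell_a-\min_{v\in\mathcal A}p\cdot\ell_v .$$
The leading example is the multiproduct newsvendor, in which $\mathcal A,\Omega\subseteq[0,M]^n$ and
$$\ell_x(d)=\sum_{i=1}^n\big[h_i(x_i-d_i)^++b_i(d_i-x_i)^+\big],\qquad h_i,b_i>0. \tag{1}$$
Bounding demand by $M$ is harmless, since truncation at $M$ changes no cost difference.

### 2.1. Informational Levels and Admissible Policies

An *information structure* $\sigma$ assigns a function $\sigma_a$ on $\Omega$ to each decision. In period $t$, the decision maker observes only the signal $\sigma_{a_t}(D_t)$. A function on $\Omega$ is *observable at $a$* if it is a function of $\sigma_a$. Policies may use past signals, the horizon, and independent randomization.

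As in BM, the superscript $u$ denotes full observation of $D_t$, $c$ denotes observation of sales, and $pc$ denotes observation of sales together with lost sales indicators. For (1), sales are $\min\{x_i,d_i\}$ and the indicators are $\mathbf 1\{d_i>x_i\}$.

### 2.2. Objective

The regret of a policy, and the minimax regret over a class $\mathcal F$, are
$$R^\pi(p,T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}(p),\qquad \mathcal R^\sigma(\mathcal F,T)=\inf_\pi\sup_{p\in\mathcal F}R^\pi(p,T).$$
The infimum is over policies admissible under $\sigma$, so $\mathcal R^u\le\mathcal R^\sigma$. We put $\mathcal R^\sigma(\mathcal F,\infty)=\sup_T\mathcal R^\sigma(\mathcal F,T)$ and let $\mathcal F_0$ be the class of all distributions on $\Omega$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(\mathcal A,\Omega,\ell,\sigma)$.

### 2.3. Assumptions

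In a *finite problem*, $\mathcal A$ and $\Omega$ are finite and distinct decisions have distinct cost functions. A decision is *efficient* if it is the unique optimum under some distribution. Let $V$ be the set of efficient decisions. It contains an optimum for every $p$. We assume $|V|\ge2$, since otherwise there is nothing to learn.

For $\gamma>0$, let $\mathcal F_\gamma$ contain the distributions under which all efficient decisions but one have gap at least $\gamma$. This corresponds to the separation assumption of BM. Define the long-run constant
$$K^\sigma=\limsup_{\gamma\downarrow0}\ \gamma\,\mathcal R^\sigma(\mathcal F_\gamma,\infty).$$

**Definition 1.** The structure $\sigma$ is *locally informative* if, for every $a\in V$ and every $p$ under which $a$ is suboptimal, there is a decision $v$ such that $p\cdot\ell_v<p\cdot\ell_a$ and $\ell_v-\ell_a$ is observable at $a$.

## 3. The Case of Continuous Quantities

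**Theorem 1.** *Let $\mathcal A\subseteq[0,M]^n$ be compact and convex with at least two points, let $\Omega=[0,M]^n$, and let costs be given by (1). For all $T\ge2$,*
$$c\sqrt T\le\mathcal R^u(\mathcal F_0,T)\le\mathcal R^c(\mathcal F_0,T)\le\mathcal R^u(\mathcal F_0,T)+CT^{13/27}\log T .$$

This result and Theorem 3 use the parameters
$$\alpha=T^{-1/54},\qquad s=\alpha^{24},\qquad\delta=\alpha^{25},\qquad\eta=\alpha^6,\qquad\lambda=C_0\log T, \tag{2}$$
where $C_0$ is a large constant. A pilot phase identifies the decisions with gaps of order $s$ and fits a distribution $\hat p$ with accuracy of order $\delta$. Because $\delta\gg T^{-1/2}$, the pilot cannot choose among those decisions accurately enough. That choice is left to a full-observation policy, which receives synthetic demands from the following procedure.

**Algorithm 1** (Imputation. Inputs: $\hat p$, a statistic $\varphi:\Omega\to\mathcal Y$ with $\mathcal Y$ finite, and the value $\varphi(D)$)

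*Step 1. Perturbation:* With probability $1-\eta$, set $Y=\varphi(D)$. Otherwise draw $Y$ uniformly from $\mathcal Y$.

*Step 2. Completion:* Draw $D'$ from the conditional distribution of $D$ given $Y$ that would apply if $D$ had distribution $\hat p$.

**Proof Sketch and Intuition.** If a product's near-optimal quantities span a wide interval, convexity forces demand to fall well inside that interval only rarely. The pilot estimates such rare events accurately. Almost all the remaining uncertainty concerns whether demand falls below the interval, and sales reveal this. Applying Algorithm 1 to these bits gives i.i.d. synthetic demands with almost the correct cost differences. Complete proofs of all results are in Appendix A.

## 4. The Case of Discrete Decisions

This section concerns finite problems as defined in §2.3.

### 4.1. Observable Demand

The following standard bounds fix the scale of the comparison.

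**Proposition 1.** *For all $T$, $c\sqrt T\le\mathcal R^u(\mathcal F_0,T)\le C\sqrt T$. For all sufficiently small $\gamma>0$, $c/\gamma\le\mathcal R^u(\mathcal F_\gamma,\infty)\le C/\gamma$. In particular, $0<K^u<\infty$.*

### 4.2. Censoring Without Local Information

**Theorem 2.** *If $\sigma$ is not locally informative, then for all sufficiently small $\gamma>0$ and all $T$,*
$$\mathcal R^\sigma(\mathcal F_\gamma,T)\ge c\,\gamma^{-1}\log(1+\gamma^2T).$$

The proof finds a decision that is optimal under one distribution and suboptimal under another, but produces the same signal distribution under both. The policy must therefore keep experimenting away from it.

### 4.3. Censoring With Local Information

**Theorem 3.** *Suppose $\sigma$ is locally informative. There is a constant $C$ such that, for every $T\ge2$ and every full-observation policy $\pi$, some policy $\pi'$ admissible under $\sigma$ satisfies*
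$$R^{\pi'}(p,T)\le\sup_{q\in\mathcal N_T(p)}R^\pi(q,T)+CT^{13/27}\log T\qquad\text{for all }p.$$
*Here $\mathcal N_T(p)$ consists of the distributions $q$ such that, for every $a\in V$ and every signal $y$,*
$$|\Delta_a(q)-\Delta_a(p)|\le CT^{-1/54}\big(\Delta_a(p)+T^{-1/2}\big),\qquad |(q-p)(\sigma_a=y)|\le CT^{-1/54}.$$

No regularity is required of $\pi$. If some efficient decision reveals all of demand, as the largest order does for one product, then $\mathcal N_T(p)$ shrinks to $p$. In that case the comparison also holds locally around each distribution.

In general, the near-optimal decisions need not share a useful observable statistic. The next lemma provides one statistic for each decision, and these agree outside a rare event. Call two efficient decisions *neighbors* if, under some distribution with full support, they are the only optimal efficient decisions.

**Lemma 1.** *Suppose $\sigma$ is locally informative. Let $\hat a\in W\subseteq V$ and $g=(\ell_x-\ell_{\hat a})_{x\in W}$. There are a set $B$ with $W\subseteq B\subseteq V$, an event $Z\subseteq\Omega$, and for each $a\in W$ a map $\varphi_a:\Omega\to\mathbb R^W$ observable at $a$, with the following properties.*

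*(a) Any two members of $B$ are joined by a path of neighbors in $B$, and every distribution $q$ satisfies*
$$q(Z)+\sum_{v\in B}\Delta_v(q)\le C\sum_{a\in W}\Delta_a(q).$$

*(b) Outside $Z$, $\varphi_a=g$ for every $a\in W$.*

*(c) Each coordinate of $g-\varphi_{\hat a}$, and each function $\mathbf 1\{\varphi_a=y\}-\mathbf 1\{\varphi_{\hat a}=y\}$, is a sum $\sum_{v\in B}k_v$ in which $k_v$ is observable at $v$ and vanishes outside $Z$.*

The policy $\pi'$ is defined as follows. We may assume that $\pi$ uses only efficient decisions, because every cost function is pointwise at least some mixture of efficient ones.

**Algorithm 2** (Input: a full-observation policy $\pi$)

*Step 1. Pilot:* Let $N_a$ count the uses of $a$ so far, and let $P_a$ be the empirical distribution of its signals. Call $q$ *plausible* if
$$\big|\sqrt{q(\sigma_a=y)}-\sqrt{P_a(y)}\big|\le\sqrt{\lambda/N_a}$$
for all $y$ and all $a\in V$ with $N_a>0$. While there are $a\in V$ and a plausible $q$ with $N_a\alpha^2(\Delta_a(q)+s)^2<\lambda$, use $a$.

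*Step 2. Contenders:* Select a plausible $\hat p$, or an arbitrary one if none is plausible. Let $\hat a\in V$ be optimal for $\hat p$, and set $W=\{a\in V:\Delta_a(\hat p)\le s\}$. Take the maps $\varphi_a$ from Lemma 1, and let $\mathcal Y$ be the set of all their values.

*Step 3. Simulation:* In each remaining period, ask $\pi$ for a decision based on the synthetic history. Use that decision if it lies in $W$, and use $\hat a$ otherwise. If $a$ was used, apply Algorithm 1 to $\varphi_a$ and append the output to the synthetic history.

**Proof Sketch and Intuition.** By Lemma 1(a), the statistics disagree with probability $O(s)$. By Lemma 1(c), the pilot estimates their disagreements with error $O(\delta\sqrt s)$, which is far below $T^{-1/2}$. The perturbation in Algorithm 1 prevents rare symbols from magnifying this error. As a result, the distribution of a synthetic demand depends so little on the decision used that $\pi$ cannot detect the dependence in $T$ periods.

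Combining the two directions gives the characterization.

**Theorem 4.** *For a finite problem, the following statements are equivalent:*

*(i) $\sigma$ is locally informative;*

*(ii) the conclusion of Theorem 3 holds;*

*(iii) $K^\sigma=K^u$;*

*(iv) $K^\sigma<\infty$.*

*When they hold, $\mathcal R^\sigma(\mathcal F_0,T)\le\mathcal R^u(\mathcal F_0,T)+CT^{13/27}\log T$ for $T\ge 2$, and hence $\mathcal R^\sigma(\mathcal F_0,T)/\mathcal R^u(\mathcal F_0,T)\to1$.*

### 4.4. The Value of Lost Sales Indicators

Consider two systems with $\Omega=\{0,\dots,M\}^n$ and $M\ge1$.

**Example 1** (Products or locations sharing capacity). Costs are given by (1), and $\mathcal A=\{x\in\{0,\dots,M\}^n:Ax\le k\}$, where $A$ is totally unimodular and $k$ is integral. This covers a shared stock, nested capacities, and transportation constraints. We assume $|V|\ge2$.

**Example 2** (Delivery schedules). A period is a season of $n$ days. The firm fixes integer cumulative deliveries $0\le x_1\le\dots\le x_n\le M$ in advance. Stock carries over between days and unmet demand is lost. Cumulative sales thus satisfy $S_0=0$ and $S_i=\min\{S_{i-1}+d_i,x_i\}$. The cost is
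$$h\sum_i(x_i-S_i)+b\Big(\sum_id_i-S_n\Big),\qquad h,b>0.$$
Sales and indicators are recorded daily.

**Corollary 1.** *In both examples, $K^{pc}=K^u$ and $\mathcal R^{pc}(\mathcal F_0,T)/\mathcal R^u(\mathcal F_0,T)\to1$, whereas $K^c=\infty$.*

In these systems, recording the first lost sale for each product or day captures the entire first-order minimax value of observing demand.

## 5. Conclusions

The explanation that BM offered for one product holds for all finite problems as defined here, and it determines leading constants as well as growth rates. To assess a recording scheme, a firm can check whether each suboptimal efficient decision reveals its cost difference with a better one. If so, further recording has no first-order minimax value. If not, the long-run minimax regret on separated classes is infinite.

The results have limits. We have not optimized the exponent $13/27$, and the constants may be exponential in the number of products. The converse concerns separated classes, so we do not claim that the ratio over $\mathcal F_0$ exceeds one whenever local information fails. Noisy signals and parametric demand families are not covered. The true order of the remainder is open, including whether it can always be bounded.

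## Appendix A. Proofs

### Preliminaries

Rescale costs to lie in $[0,1]$. The upper bounds in Theorems 1 and 3 are trivial for bounded $T$, so we take $T$ large. From (2),
$$T=\alpha^{-54},\qquad T^{13/27}=\alpha^{-26},\qquad\delta\sqrt\eta=\alpha^{28},\qquad\delta^2\le s\le\eta .$$

Consider a fixed finite family of events, or the family of boxes in $\mathbb R^n$. We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al. 2005, Theorem 5.1). For $C_0$ large, the empirical distribution $P$ of $N\le T$ independent draws from $p$ satisfies, with probability at least $1-T^{-3}$,
$$\big|\sqrt{P(E)}-\sqrt{p(E)}\big|\le\sqrt{\lambda/N}\quad\text{for every }E\text{ in the family}. \tag{A1}$$
If $\hat p$ also satisfies (A1), then
$$|(p-\hat p)(E)|\le3\sqrt{\lambda/N}\,\sqrt{(p+\hat p)(E)}. \tag{A2}$$
Each pilot below involves at most $CT$ empirical distributions. The event that (A1) fails for one of them has probability at most $C/T^2$ and contributes at most $C$ to regret. We condition on a pilot outside this event. Later demands remain i.i.d. with distribution $p$.

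**Lemma 2.** *Suppose $|\mathcal Y|\le C$ and*
$$|(p-\hat p)(\varphi=y)|\le C\delta\sqrt{(p+\hat p)(\varphi=y)}\quad\text{for all }y. \tag{A3}$$
*Let $q$ be the output distribution of Algorithm 1 when $D\sim p$. Then:*

*(a) $|dq/d\hat p-1|\le C\delta/\sqrt\eta$ and $\|q-\hat p\|_1\le C\delta$.*

*(b) $|(q-p)(\varphi=y)|\le C\delta\sqrt\eta$ for all $y$.*

*(c) Let $\varphi':\Omega\to\mathcal Y$ also satisfy (A3), with output distribution $q'$. Suppose that $\hat p(\varphi\ne\varphi')\le Cs$ and that*
$$|(p-\hat p)(\varphi=y)-(p-\hat p)(\varphi'=y)|\le C\delta\sqrt s\quad\text{for all }y.$$
*Then $\mathrm{KL}(q'\|q)\le C\delta^2s/\eta^2$.*

*Proof.* Let $\nu$ and $\hat\nu$ be the distributions of $Y$ under $p$ and $\hat p$. Put
$$\xi(y)=\nu(y)-\hat\nu(y)=(1-\eta)(p-\hat p)(\varphi=y),\qquad\theta=\xi/\hat\nu .$$
Solving the quadratic inequality (A3) gives $|\xi(y)|\le C(\delta\sqrt{\hat p(\varphi=y)}+\delta^2)$. Since $\hat\nu(y)\ge(1-\eta)\hat p(\varphi=y)$ and $\hat\nu(y)\ge c\eta$, we obtain
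$$|\xi|\le C\delta\sqrt{\hat\nu},\qquad|\theta|\le C\delta/\sqrt\eta .$$
By Bayes' rule,
$$\frac{dq}{d\hat p}(d)=1+(1-\eta)\,\theta(\varphi(d))+\frac{\eta}{|\mathcal Y|}\sum_y\theta(y). \tag{A4}$$
This proves the first bound in (a). Also $\|q-\hat p\|_1\le\sum_y\hat\nu(y)|\theta(y)|\le C\delta$.

Integrate (A4) over $\{\varphi=y\}$ and use $(1-\eta)\hat p(\varphi=y)=\hat\nu(y)-\eta/|\mathcal Y|$. This gives
$$(q-\hat p)(\varphi=y)=\xi(y)+O(\eta\max|\theta|)=(p-\hat p)(\varphi=y)+O(\delta\sqrt\eta),$$
which is (b).

For (c), use primes for the quantities associated with $\varphi'$. We have $|\hat\nu-\hat\nu'|\le Cs$, so
$$|\theta-\theta'|\le\frac{|\xi-\xi'|+|\theta|\,|\hat\nu-\hat\nu'|}{\hat\nu'}\le\frac{C\delta\sqrt s}{\eta}.$$
By (A4), the two densities differ by at most $C\delta\sqrt s/\eta$ on $\{\varphi=\varphi'\}$ and by at most $C\delta/\sqrt\eta$ elsewhere. Both are at least $1/2$. Therefore
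$$\mathrm{KL}(q'\|q)\le\chi^2(q'\|q)\le C\big(\delta^2s/\eta^2+s\delta^2/\eta\big)\le C\delta^2s/\eta^2.\qquad\square$$

For a finite problem, define the polyhedron
$$\mathcal P=\operatorname{conv}\{\ell_a:a\in\mathcal A\}+\mathbb R_+^\Omega .$$
Each nonempty face is the set of minimizers of $w\cdot y$ for some $w\ge0$. Its recession cone is $\mathbb R_+^Z$, where $Z=\{w=0\}$, so it is bounded exactly when $w>0$. The vertices of $\mathcal P$ are the efficient cost functions, and its bounded edges join neighbors.

We use two standard facts about pointed polyhedra. The edges at a vertex generate its tangent cone, and the vertices of any face are connected by bounded edges of that face.

**Lemma 3.** *For every $a\in V$ and every $p$,*
$$\Delta_a(p)\le C\max_{v\text{ neighbor of }a}\big(p\cdot(\ell_a-\ell_v)\big)^+. \tag{A5}$$
*Moreover, $\sigma$ is locally informative if and only if $\ell_v-\ell_a$ is observable at $a$ for every ordered pair of neighbors $(a,v)$.*

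*Proof.* For each $x\in\mathcal A$, fix a representation of $\ell_x-\ell_a$ as a nonnegative combination of the edge directions at $\ell_a$. Unbounded edges have nonnegative directions. Taking expectations, with $x$ optimal for $p$, gives (A5). The "if" statement follows.

Conversely, let $p_0$ be a full-support distribution exposing the edge $[\ell_a,\ell_v]$. The function $\ell_v-\ell_a$ is nonzero and has mean zero under $p_0$, so it is nonconstant. Choose $z\in\mathbb R^\Omega$ with
$$\textstyle\sum_dz(d)=0,\qquad z\cdot(\ell_v-\ell_a)=1. \tag{A6}$$
For small $\gamma>0$, the decision $a$ is suboptimal under $p_0-\gamma z$. Every decision better than $a$ must then be optimal under $p_0$, so its cost function lies on the edge. Its difference from $\ell_a$ is thus a nonzero multiple of $\ell_v-\ell_a$. By Definition 1, one such difference is observable at $a$. $\square$

### Proof of Theorem 1

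Write $c_p(x)=p\cdot\ell_x$. This function is convex, and
$$c_p(x)-c_p(x')=\sum_i\int_{x_i'}^{x_i}\big[(h_i+b_i)\,p(D_i<y)-b_i\big]\,dy. \tag{A7}$$
The *oscillation* of a function on a set is its supremum minus its infimum there.

*Lower bound.* Take distinct $x',x''\in\mathcal A$ and let $z=x'-x''$. Let $p_\pm$ have independent coordinates in $\{0,M\}$, with $(h_i+b_i)p_\pm(D_i=0)-b_i=\pm\gamma z_i$. Then $\Delta_x(p_+)+\Delta_x(p_-)\ge\gamma\|z\|_2^2$ for every $x$.

For $\gamma=c/\sqrt T$ with $c$ small, Pinsker's inequality puts the two distributions of the demand sequence within total variation distance $1/2$. The two regrets of any policy therefore sum to at least $\gamma\|z\|_2^2T/2$.

For the upper bound, fix a full-observation policy $\pi$.

*Step 1: Pilot.* Choose $J$ with $s\le2^{-J}<2s$, and set $W_0=\mathcal A$. In round $j=0,\dots,J$, select, for each coordinate, a minimizer and a maximizer of that coordinate over $W_j$. Use each of these $2n$ points, and their average $\bar x_j$, for $\lceil\lambda4^j/\alpha^2\rceil$ periods.

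Choose a demand distribution $\hat p_j$ whose sales distributions satisfy (A1) for all these batches, or an arbitrary one if none does. Set
$$W_{j+1}=\Big\{x\in W_j:\ c_{\hat p_j}(x)\le\min_{W_j}c_{\hat p_j}+2^{-j}\Big\}.$$
These sets are compact and convex. The batch that maximizes coordinate $i$ reveals $\{D_i<y\}$ throughout the range of that coordinate on $W_j$. By (A2) and (A7), $c_p-c_{\hat p_j}$ has oscillation at most $C\alpha2^{-j}\le2^{-j-1}$ on $W_j$. Induction then gives
$$\{x:\Delta_x(p)\le2^{-j}\}\subseteq W_j\subseteq\{x:\Delta_x(p)\le4\cdot2^{-j}\}.$$
The pilot lasts at most $C\lambda\alpha^{-50}<T$ periods. Its regret is at most $C\sum_j\lambda2^j/\alpha^2\le C\lambda\alpha^{-26}$.

Put $W=W_J$, $\hat p=\hat p_J$ and $\bar x=\bar x_J$. Let $\hat a$ minimize $c_{\hat p}$ on $W$. Then $\Delta_{\hat a}(p)\le C\delta$, and every point of $W$ has gap at most $8s$.

*Step 2: A common statistic.* Let $\zeta=\alpha^4$. Write $\tilde x=(1-\zeta)x+\zeta\bar x$ and $\tilde W=\{\tilde x:x\in W\}$. Let $I_i$ and $\tilde I_i$ be the ranges of coordinate $i$ on $W$ and $\tilde W$, and let $m_i=\min\tilde I_i$. Call $i$ *wide* if $|I_i|\ge\sqrt s$.

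Let $x^-,x^+\in W$ attain the endpoints of $I_i$. From (1),
$$\tfrac12\ell_{x^-}(d)+\tfrac12\ell_{x^+}(d)-\ell_{(x^-+x^+)/2}(d)\ge\tfrac12(h_i+b_i)\operatorname{dist}(d_i,\mathbb R\setminus I_i).$$
The left side has expectation at most $8s$ under $p$. The interval $\tilde I_i$ lies at distance at least $\zeta|I_i|/(2n)$ from the endpoints of $I_i$. Hence, for wide $i$,
$$p(D_i\in\tilde I_i)\le C\sqrt s/\zeta=C\alpha^8 .$$
By (A1), the same bound holds for $\hat p$.

Define $\varphi(D)=(\mathbf 1\{D_i<m_i\})_{i\text{ wide}}$. Sales reveal this statistic at every point of $\tilde W$. The batch at $\bar x\in\tilde W$ gives (A3). Let $q$ be the output distribution of Algorithm 1.

For wide $i$ and $y\in\tilde I_i$, split $\{D_i<y\}$ at $m_i$. Apply Lemma 2(b) to the lower part, and Lemma 2(a) and (A2) to the upper part. This yields
$$|(q-p)(D_i<y)|\le C\big(\delta\sqrt\eta+\alpha^8\delta/\sqrt\eta+\delta\alpha^4\big)\le C\alpha^{28}.$$
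For every $i$ and every $y\in I_i$, the same quantity is at most $C\delta$. Coordinates that are not wide therefore contribute at most $C\delta\sqrt s$ to (A7). We conclude that $c_q-c_p$ has oscillation at most $C\delta$ on $W$, and at most $C\alpha^{28}$ on $\tilde W$.

*Step 3: Simulation.* Run $\pi$ on the synthetic demands. When it requests $x$, use $\tilde x$ if $x\in W$, and use $(1-\zeta)\hat a+\zeta\bar x$ otherwise. All decisions used lie in $\tilde W$, so the synthetic demands are i.i.d. with distribution $q$.

Let $x^*$ be optimal for $p$. If $x\notin W$, the segment from $x^*$ to $x$ contains a point $x'\in W$ with $\Delta_{x'}(p)=s$. Then $c_q(x')-c_q(x^*)\ge s/2$, and convexity gives $\Delta_x(q)\ge s/2$. The decision used in place of $x$ has true gap at most $C\delta+8\zeta s\le s/2$.

This argument also shows that the optimum for $q$ lies in $W$, so $\Delta_{\bar x}(q)\le Cs$. For $x\in W$, convexity and Step 2 give
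$$\Delta_{\tilde x}(p)\le c_p(\tilde x)-c_p(\widetilde{x^*})+8\zeta s\le\Delta_{\tilde x}(q)+C\alpha^{28}\le\Delta_x(q)+C\alpha^{28}.$$
Regret after the pilot is therefore at most $R^\pi(q,T)+CT\alpha^{28}$. Bound the first term by its supremum over $\mathcal F_0$, add the pilot regret, and take the infimum over $\pi$. $\square$

### Proof of Proposition 1 and Theorem 2

Under full observation, select an efficient decision with the smallest empirical cost. By Hoeffding's inequality, $a$ is selected after $t$ observations with probability at most $\exp(-t\Delta_a^2/2)$. Its total contribution to regret is at most $\min\{T\Delta_a,1+2/\Delta_a\}$. This proves both upper bounds in Proposition 1.

For the lower bounds, take neighbors $a,v$, with $p_0$ and $z$ as in (A6), and put $p_\pm=p_0\pm\gamma z$. For small $\gamma$, both distributions belong to $\mathcal F_\gamma$, and $\mathrm{KL}(p_+\|p_-)\le C\gamma^2$. Under $p_-$, the decision $a$ has gap $\gamma$. Under $p_+$, every other decision has gap at least $c\gamma$, because cost functions are distinct.

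Fix a policy. Let $N$ count the periods in which it does not use $a$, let $R$ be the larger of its two regrets, and let $L$ be the divergence from its history under $p_+$ to its history under $p_-$. The Bretagnolle–Huber inequality gives
$$\mathbb P_+(N>T/2)+\mathbb P_-(N\le T/2)\ge\tfrac12e^{-L},$$
and hence
$$R\ge c\,\gamma Te^{-L}. \tag{A8}$$
We always have $L\le C\gamma^2T$. Taking $\gamma=c/\sqrt T$, or $T=\lceil\gamma^{-2}\rceil$, proves the lower bounds in Proposition 1.

Now suppose $\sigma$ is not locally informative. By Lemma 3, we can choose $a$ and $v$ so that $\ell_v-\ell_a$ differs at two outcomes with the same signal under $a$. Choose $z$ in (A6) supported on those two outcomes. Using $a$ then contributes no divergence, so $L\le C\gamma^2\mathbb E_+N\le C\gamma R$. By (A8), $\gamma R\,e^{C\gamma R}\ge c\gamma^2T$, which implies $\gamma R\ge c\log(1+\gamma^2T)$. $\square$

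### Proof of Lemma 1

Let $\Phi$ be the smallest face of $\mathcal P$ containing $\{\ell_a:a\in W\}$, and let $w\ge0$ expose it. Let $B$ index its vertices, and set $Z=\{w=0\}$.

*Part (a).* The average of the $\ell_a$ over $W$ lies in the relative interior of $\Phi$. It can therefore be written as
$$\sum_{v\in B}\beta_v\ell_v+\sum_{d\in Z}\beta_d\mathbf 1_{\{d\}},$$
with all coefficients positive and $\sum_v\beta_v=1$. Taking expectations under $q$ and subtracting the optimal cost proves the inequality. The constant is uniform because there are finitely many sets $W$. Connectivity was noted before Lemma 3.

*A decomposition.* Let $G$ be a vertex or a bounded edge of $\Phi$, with midpoint $y_G$, and let $x\in W$. We claim that
$$\ell_x-y_G=f_{G,x}+r_{G,x}, \tag{A9}$$
where $f_{G,x}$ is observable at every vertex of $G$ and $r_{G,x}$ vanishes outside $Z$.

For $\tau\in(0,1)$, put $y_\tau=y_G+\tau(\ell_x-y_G)\in\Phi$. Let $y_\tau'$ minimize the sum of coordinates over the compact set $\{y\in\mathcal P:y\le y_\tau\}$. Then $y'_\tau$ is coordinatewise minimal in $\mathcal P$.

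The smallest face $G_\tau$ containing $y'_\tau$ is bounded. Otherwise $G_\tau$ would have a coordinate recession direction, and its relative interior point $y'_\tau$ could be decreased in that coordinate.

The point $y_G$ is also coordinatewise minimal, since $G$ is exposed by a positive vector. Every limit point of $y_\tau'$ as $\tau\downarrow0$ lies in $\mathcal P$ and is at most $y_G$, so $y'_\tau\to y_G$. There are finitely many faces and each is closed. Thus, for small $\tau$, the face $G_\tau$ contains $y_G$ and hence all of $G$.

At any vertex of the polytope $G_\tau$, its edges span all of its directions. By Lemma 3, $y'_\tau-y_G$ is therefore observable at every vertex of $G$. Also, $y_\tau-y'_\tau\ge0$, while $w\cdot y_\tau\le w\cdot y'_\tau$ because $y_\tau\in\Phi$. Hence $y_\tau-y'_\tau$ vanishes outside $Z$. Dividing both vectors by $\tau$ proves (A9). For $G=\{\ell_x\}$, both terms are zero.

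*Parts (b) and (c).* Identify vertices with their decisions, and define
$$\varphi_G=(f_{G,x}-f_{G,\hat a})_{x\in W}.$$
This map is observable at the vertices of $G$. By (A9), it equals $g$ outside $Z$. This proves (b).

If $v$ is an endpoint of an edge $G$, both of the functions
$$\mathbf 1\{\varphi_v=y\}-\mathbf 1\{\varphi_G=y\},\qquad r_{G,x}-r_{v,x}=\ell_v-y_G+f_{v,x}-f_{G,x}$$
are observable at $v$ and vanish outside $Z$. Telescoping the first along a path from $a$ to $\hat a$ proves the assertion about indicators. Coordinate $x$ of $g-\varphi_{\hat a}$ equals $r_{\hat a,x}$. Telescoping the second along a path from $\hat a$ to $x$, where $r_{x,x}=0$, proves the remaining assertion. $\square$

### Proof of Theorem 3

Fix the objects in Lemma 1 once for each pair $(W,\hat a)$. They form a finite collection, so all their values, and the sizes of the sets $\mathcal Y$, are bounded by a constant. Under our conditioning, $p$ is plausible throughout the pilot.

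*Step 1: Pilot regret.* Each decision is used at most $\lambda/\delta^2+1$ times, so the pilot lasts at most $T/2$ periods. Suppose $a$ is selected when $N_a\ge1$, and let $q$ be the plausible distribution that triggered the selection. By Lemma 3 and (A2),
$$\Delta_a(p)\le C\big(\Delta_a(q)+\sqrt{\lambda/N_a}\big)\le C\alpha^{-1}\sqrt{\lambda/N_a}.$$
Summing over $N_a\le\lambda/\delta^2$ bounds the pilot regret by $C\lambda/(\alpha\delta)=C\lambda\alpha^{-26}$.

*Step 2: Pilot accuracy.* At termination, $\sqrt{\lambda/N_a}\le\alpha(\Delta_a(p)+s)$ for all $a\in V$. By (A2), every $f$ observable at $a$ with $|f|\le C$ satisfies
$$|(p-\hat p)\cdot f|\le C\alpha(\Delta_a(p)+s)\sqrt{(p+\hat p)(f\ne0)}. \tag{A10}$$
Given $a,v\in V$, apply Lemma 1(a) to $\{a,v\}$, and apply (A10) to each edge of the resulting path. This gives
$$|(p-\hat p)\cdot(\ell_a-\ell_v)|\le C\alpha(\Delta_a(p)+\Delta_v(p)+s).$$
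Taking $a=\hat a$ and $v$ optimal for $p$ shows that $\Delta_{\hat a}(p)\le C\delta$. Taking $v=\hat a$ then shows that
$$|\Delta_a(\hat p)-\Delta_a(p)|\le C\alpha(\Delta_a(p)+s)\qquad(a\in V). \tag{A11}$$
In particular, $\Delta_a(p)\le2s$ on $W$, and $\Delta_a(p)\ge s/2$ on $V\setminus W$.

Lemma 1(a), applied to $W$, now gives $(p+\hat p)(Z)\le Cs$ and $\Delta_v(p)\le Cs$ for $v\in B$. By (A10), each function $k$ listed in Lemma 1(c) satisfies
$$|(p-\hat p)\cdot k|\le C\delta\sqrt s. \tag{A12}$$

*Step 3: The synthetic distribution.* For $a\in W$, let $q_a$ be the distribution of the synthetic demand when $a$ is used. Put $q=q_{\hat a}$. Inequality (A10) gives (A3) for each $\varphi_a$. Lemma 1(b) and (A12) give the other hypotheses of Lemma 2(c). Therefore
$$\mathrm{KL}(q_a\|q)\le C\delta^2s/\eta^2=C\alpha^{62}\qquad(a\in W). \tag{A13}$$

Next, write
$$(q-p)\cdot g=(q-p)\cdot\varphi_{\hat a}+(q-\hat p)\cdot(g-\varphi_{\hat a})+(\hat p-p)\cdot(g-\varphi_{\hat a}).$$
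In each coordinate, the first term is $O(\delta\sqrt\eta)$ by Lemma 2(b). The second is $O(s\delta/\sqrt\eta)$ by Lemma 2(a), since $g-\varphi_{\hat a}$ vanishes outside $Z$. The third is $O(\delta\sqrt s)$ by (A12). All three are $O(\alpha^{28})$.

Since $\|q-\hat p\|_1\le C\delta$, we have $\Delta_a(q)\ge s/2$ on $V\setminus W$. Both $p$ and $q$ therefore have an optimum in $W$, and
$$|\Delta_a(q)-\Delta_a(p)|\le C\alpha^{28}=C\alpha T^{-1/2}\qquad(a\in W). \tag{A14}$$
On $V\setminus W$, (A11) gives $|\Delta_a(q)-\Delta_a(p)|\le C\alpha\Delta_a(p)$. Also, (A10) gives $|(q-p)(\sigma_a=y)|\le C\alpha$ for all $a\in V$. Thus $q\in\mathcal N_T(p)$.

*Step 4: Performance.* Let $v_t$ be the decision requested by $\pi$ and $a_t$ the decision used. If $v_t\in W$, apply (A14). Otherwise, $\Delta_{a_t}(p)\le C\delta\le s/2\le\Delta_{v_t}(q)$. In both cases,
$$\Delta_{a_t}(p)\le\min\{\Delta_{v_t}(q),2s\}+C\alpha^{28}. \tag{A15}$$

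Given the random seed of $\pi$ and the synthetic history, the next synthetic demand has distribution $q_{a_t}$. By (A13), the chain rule and Pinsker's inequality, the joint distribution of the seed and the synthetic sequence is within total variation distance
$$C\sqrt{T\alpha^{62}}=C\alpha^4 \tag{A16}$$
of the distribution with i.i.d. draws from $q$.

The sum of the minima in (A15) lies in $[0,2sT]$. Under i.i.d. draws from $q$, its expectation is at most $R^\pi(q,T)$. Regret after the pilot is therefore at most
$$R^\pi(q,T)+CsT\alpha^4+CT\alpha^{28}\le\sup_{q'\in\mathcal N_T(p)}R^\pi(q',T)+C\alpha^{-26}.$$
Adding the pilot regret completes the proof. $\square$

### Proof of Theorem 4

Theorem 3 shows that (i) implies (ii). Taking suprema over $p$ in (ii), and then the infimum over $\pi$, gives the inequality for $\mathcal F_0$. Proposition 1 then gives the limit of the ratio, and also shows that (iii) implies (iv). Theorem 2 shows that (iv) implies (i).

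*(ii) implies (i).* Fix $k\ge1$ and set $\gamma=k/\sqrt T$. For large $T$, $p\in\mathcal F_\gamma$ implies $\mathcal N_T(p)\subseteq\mathcal F_{\gamma/2}$. By (ii) and Proposition 1,
$$\mathcal R^\sigma(\mathcal F_\gamma,T)\le C\sqrt T/k+o(\sqrt T).$$
If (i) failed, Theorem 2 would give the lower bound $c\sqrt T\log(1+k^2)/k$. The two bounds are incompatible for large $k$.

*(i) implies (iii).* Let $\gamma$ be small, set $T_0=\lceil\gamma^{-2}\log^2(1/\gamma)\rceil$, and use the parameters (2) for horizon $T_0$. If $p\in\mathcal F_\gamma$, then every $q\in\mathcal N_{T_0}(p)$ has the same efficient optimum $a^*$ and belongs to $\mathcal F_{\gamma'}$, where $\gamma'=(1-C\alpha)\gamma$.

For the first $T_0$ periods, run Algorithm 2 with a policy $\pi$ that is within one of minimax for $(\mathcal F_{\gamma'},T_0)$. The regret in these periods is at most $\mathcal R^u(\mathcal F_{\gamma'},\infty)+o(1/\gamma)$.

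Then select the efficient decision with the smallest empirical cost on the synthetic demands, of which there are at least $T_0/2$. By (A16) and Hoeffding's inequality, it differs from $a^*$ with probability at most $C\alpha^4$.

Starting from that decision, proceed as follows. While using $a$, track for each neighbor $v$ the sum of $\ell_a(D_t)-\ell_v(D_t)$ since the latest arrival at $a$. These sums are observable by Lemma 3. When one reaches $H=\gamma^{-1}\log(1/\gamma)$, move to the next member of $V$ in a fixed cyclic order.

At a suboptimal $a$, (A5) provides a sum with drift at least $c\Delta_a(p)$. By Wald's identity, each visit has expected regret at most $CH$.

At $a^*$, all the sums have increments in $[-1,1]$ and drift at most $-\gamma$. Multiplied by $2\gamma$ and exponentiated, they are supermartingales by Hoeffding's lemma. The probability of ever leaving $a^*$ on a given visit is thus at most $|V|e^{-2\gamma H}=|V|\gamma^2\le1/2$.

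From any starting point, the expected regret of this procedure is consequently at most $CH$. From our starting point, it is at most $CH(\alpha^4+\gamma^2)=o(1/\gamma)$. Therefore
$$\mathcal R^\sigma(\mathcal F_\gamma,\infty)\le\mathcal R^u(\mathcal F_{\gamma'},\infty)+o(1/\gamma).$$
Since $\gamma'/\gamma\to1$, we obtain $K^\sigma\le K^u$. The reverse inequality always holds. $\square$

### Proof of Corollary 1

By Theorem 4, it suffices to check that cost functions are distinct, that indicators give local information, and that sales alone do not.

*Example 1.* Suppose $x'_i>x_i$ for some $i$. Then $\ell_{x'}-\ell_x$ changes when $d_i$ moves from $x_i$ to $x_i+1$, while sales under $x$ do not. Cost functions are therefore distinct. Applying this to a pair of neighbors, suitably ordered, shows by Lemma 3 that sales alone are not locally informative.

Now let $x$ be suboptimal. Move a small distance from $x$ toward an optimum, reaching a fractional point $y$. By convexity, $y$ has smaller expected cost. That cost is linear on the box $[\lfloor y\rfloor,\lceil y\rceil]$. By total unimodularity, the intersection of this box with $\{x':Ax'\le k\}$ has integral vertices.

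Some feasible integer point $x'\le\lceil y\rceil\le x+\mathbf 1$ is therefore better than $x$. Sales and indicators reveal $\min\{d_i,x_i+1\}$ for every $i$, and these values determine $\ell_{x'}-\ell_x$.

*Example 2.* Raising demand from zero to $M$ on day $i$ alone changes the cost by $bM-(b+h(n-i+1))x_i$. Hence the cost function determines $x$.

The schedule $x=0$ is uniquely optimal when demand is always zero, and suboptimal when $d_1=M$ always. Its sales are constant. No decision is better than an efficient decision by a constant amount at all outcomes, so sales alone are not locally informative.

With $x_0=0$, we have
$$-S_i=\max_{0\le j\le i}\{-x_j-d_{j+1}-\dots-d_i\}.$$
The right side is submodular in $(x_0,\dots,x_n)$ and decreases by one when all these variables increase by one. Thus $-S_i$ is $L^\natural$-convex in $x$. The feasible set is defined by bounds and difference constraints, so expected cost is $L^\natural$-convex on it.

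A point minimizes such a function if and only if no feasible move $x\pm\mathbf 1_J$, with $J\subseteq\{1,\dots,n\}$, improves it (Murota 2003, Theorem 7.14). Under the move $x+\mathbf 1_J$, each $S_i$ rises by zero or one. Under $x-\mathbf 1_J$, each $S_i$ falls by zero or one. In both cases, the stock $x_i-S_{i-1}$ available on day $i$ rises by at most one.

Sales and indicators reveal $\min\{d_i,x_i-S_{i-1}+1\}$. They therefore determine, day by day, the sales under each such move, and hence its cost difference with $x$. $\square$

## References

Agarwal A, Bartlett P, Dama M (2010) Optimal allocation strategies for the dark pool problem. *Proc. AISTATS*. arXiv:1003.2245.

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring—classification, regret bounds, and algorithms. *Math. Oper. Res.* 39:967–997.

Besbes O, Chaneton JM, Moallemi CC (2022) The exploration-exploitation trade-off in the newsvendor problem. *Stochastic Systems* 12:319–339.

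Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59:1407–1424.

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

Hssaine C, Sinclair SR (2024) The data-driven censored newsvendor problem. arXiv:2412.01763.

Huh WT, Rusmevichientong P (2009) A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* 34:103–123.

Komiyama J, Honda J, Nakagawa H (2015) Regret lower bound and optimal algorithm in finite stochastic partial monitoring. arXiv:1509.09011.

Kumar R, Mouchtaki O (2026) What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6:4–22.

Lattimore T, Szepesvári C (2019) Cleaning up the neighborhood: A full classification for adversarial partial monitoring. *Proc. ALT*. arXiv:1805.09247.

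Le Cam L (1986) *Asymptotic Methods in Statistical Decision Theory* (Springer, New York).

Lugosi G, Markakis MG, Neu G (2024) On the hardness of learning from censored and nonstationary demand. *INFORMS J. Optim.* doi:10.1287/ijoo.2022.0017.

Murota K (2003) *Discrete Convex Analysis* (SIAM, Philadelphia).

Nussbaum M (1996) Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24:2399–2430.

Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30:838–855.

Rubin DB (1987) *Multiple Imputation for Nonresponse in Surveys* (Wiley, New York).

Slivkins A, Xu Y, Zuo S (2025) Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. Preprint.
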